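# Momentum Provably Accelerates Low-Rank Coordinate Descent for Diagonally Constrained SDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixing Method++ of Kim et al. adds a momentum $\beta$ to low-rank coordinate descent for semidefinite programs (SDPs) with unit diagonal. Its published local rate is proportional to $(1-\beta)/(1+\beta)$, a factor that shrinks as momentum grows, and acceleration was left open. We prove local acceleration and identify its limits. On Gaussian costs, the unmodified algorithm is faster than the momentum-free method by a factor tending to exactly $(1+\beta)/(1-\beta)$. On every instance with quadratic growth, running it on a doubled problem gives a square-root rate. Quadratic growth is necessary for a linear rate, and a weighted triangle shows that the earlier theorem, which omits it, is false as stated. Without growth, one instance-independent momentum schedule still gives accelerated sublinear rates.

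## 1 Introduction

**Background.** The standard relaxations of MaxCut, MaxSAT and MIMO detection have the form

$$\min_{X\succeq0}\ \langle C,X\rangle\quad\text{s.t.}\quad X_{ii}=1,\ \ i=1,\dots,n.\tag{1}$$

At scale, one substitutes $X=V^\top V$ [2] and solves

$$\min_{V\in\mathcal M}\ f(V)=\langle C,V^\top V\rangle,\qquad \mathcal M=\{V\in\mathbb R^{k\times n}\text{ with unit columns}\}.\tag{2}$$

The Mixing Method [18] minimizes (2) one column at a time. Kim et al. [9] added a momentum $\beta\in[0,1)$ and measured a roughly fivefold speedup on MaxCut at $\beta=0.8$. Their main result [9, Theorem 4.1] asserts that, near the optimum, each sweep multiplies $f-f^\star$ by at most $1-\rho$. Here $\rho$ is a problem-dependent multiple of

$$\theta=\frac{1-\beta}{1+\beta}.$$

This bound shows no benefit from momentum, and they pose acceleration as an open problem.

**This Paper.** We answer the question near the optimum. Let $\mu$ be a quadratic growth constant of $f$. We introduce a constant $\chi$ that measures the effect of the sweep order.

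- For every $\beta$, the local rate is at least of order $\theta\mu/(\theta+\chi\sqrt\mu)^2$. When $\chi\sqrt\mu\le\theta$, this is of order $\mu/\theta$, so the dependence on momentum is inverted. When $\chi\sqrt\mu\ll\theta$, we also find the exact leading constant (Theorem 4.1).
- On Gaussian costs, the speedup over the Mixing Method tends to $1/\theta$. At $\beta=0.8$ this is $9$ (Theorem 5.1).
- Every instance has a doubled version with $\chi\le\sqrt2$, on which the rate scales as $\sqrt\mu$ (Corollary 4.2). Without doubling, some instances admit no such acceleration under any momentum schedule (Proposition 5.2).
- A local linear rate exists if and only if quadratic growth holds. Our theorem therefore applies whenever the conclusion of [9, Theorem 4.1] is true. That conclusion fails for MaxCut on the triangle with weights $1,2,2$.
- Without growth, we obtain accelerated sublinear rates on every doubled instance (Theorem 7.1). On the triangle, the worst-case residual after $t$ sweeps improves from $\Omega(t^{-2})$ to $\tilde O(t^{-4})$.

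## 2 Background

**Notation.** We write $|v|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $D_y$ for the diagonal matrix with diagonal $y$. Without loss of generality, $C$ is symmetric with zero diagonal and no zero column. Let $L$ be its strictly lower triangular part, and let $K=L^\top-L$. For symmetric $G$, possibly indefinite, put $\|E\|_G^2=\langle EG,E\rangle$.

**Duality and Growth.** We assume that $k\ge2$ and that (1) has a solution of rank at most $k$. Some solution has rank $s$ with $s(s+1)/2\le n$ [15], so the choice $k(k+1)/2>n$ of [9] suffices.

Strong duality gives $y^\star$ with $S^\star=C+D_{y^\star}\succeq0$ and $f^\star=-\sum_iy_i^\star$. Since no column of $C$ vanishes, $\delta=\min_iy_i^\star>0$. We set $D=D_{y^\star}$ and use the weighted norm $\|E\|=\|E\|_D$. Let $b\ge1$ be the least number with $S^\star\preceq bD$. The residual is

$$r(V)=f(V)-f^\star=\|V\|_{S^\star}^2.$$

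Let $\mathcal N_\epsilon=\{V\in\mathcal M:r(V)\le\epsilon\}$. The optimal set is $\mathcal N_0$, and each $P\in\mathcal N_0$ satisfies $PS^\star=0$. Write $\operatorname{dist}(V)$ for the distance to $\mathcal N_0$ in $\|\cdot\|$.

We say that *$\mu$-growth* holds on $\mathcal N_\epsilon$ if $r(V)\ge\mu\operatorname{dist}(V)^2$ there. The limiting growth constant, with $V$ ranging over non-optimal points, is

$$\mu^\star=\liminf_{r(V)\to0}\ r(V)/\operatorname{dist}(V)^2\in[0,b].$$

For almost every $C$, the solution of (1) is unique and strictly complementary, and then $\mu^\star>0$ [6, Section 3.4; 5, Theorem 3.1].

**Earlier Rates.** Wang et al. [18] state local linear convergence for $\beta=0$. Like [9], they assume that the normalizations never degenerate, which we will not need. Erdogdu et al. [6] prove rates linear in $\mu$ for greedy and randomized updates without momentum. Ding [5] characterizes quadratic and quartic growth of factorized SDPs.

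Mixing Method++ is a nonlinear form of successive over-relaxation (SOR). Young [19] proved square-root acceleration of SOR for consistently ordered linear systems. By linearization, this gives asymptotic rates for two-block nonlinear methods whose Hessians are nondegenerate modulo symmetry [13, 17]. A related local result holds for the heavy-ball method [8]. For general orderings, the standard SOR bounds do not show acceleration [14]. We do not linearize, so our analysis gives explicit neighborhoods and extends to degenerate optima.

## 3 Mixing Method++ and Its Doubled Form

**The Update Rule.** A *sweep* of Mixing Method++ performs the following for $i=1,\dots,n$, always using the latest columns:

$$g_i=\sum_jc_{ij}v_j,\qquad u_i=-\frac{g_i}{|g_i|},\qquad v_i\leftarrow\frac{(1+\beta)u_i-\beta v_i}{|(1+\beta)u_i-\beta v_i|}.$$

The Mixing Method is the case $\beta=0$. We write $\hat V$ for the result of one sweep from $V$, and $V^t$ for the result of $t$ sweeps from $V^0$.

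Following [19], $C$ is *consistently ordered* if there are integers $\ell_i$ with $\ell_i=\ell_j+1$ whenever $i>j$ and $c_{ij}\ne0$. A special case is a *two-block* matrix, whose graph is bipartite with one side listed first.

**Doubling.** Choose $\sigma\in\mathbb R^n$ with $D_\sigma\succeq2C$ and $\sigma\ge y^\star$, and let $\lambda=\max_i\sigma_i/y_i^\star$. The choice $\sigma_i=2\sum_j|c_{ij}|$ always works, because $y_i^\star=|PCe_i|$ for optimal $P$.

Alternatively, take $\sigma_i=4b'|VCe_i|$ for any $V\in\mathcal N_{\delta/4}$ and any $b'\ge b$, such as one plus the maximum degree. Inequality (10) below shows that this choice is valid and has $\lambda\le6b'$.

Put $B=D_\sigma-C\succeq\frac12D_\sigma$. The *doubled instance* has variables $(U,W)\in\mathcal M^2$ and the two-block cost matrix

$$\tilde C=-\begin{pmatrix}0&B\\B&0\end{pmatrix}.$$

Its dual solution is $(y^\star+\sigma,y^\star+\sigma)$, since the associated quadratic form is

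$$\tilde r(U,W)=\|U\|_{S^\star}^2+\|W\|_{S^\star}^2+\|U-W\|_B^2.$$

This form is positive semidefinite and vanishes at $(P,P)$ for optimal $P$. Thus the assumptions of Section 2 hold at the same width $k$, and $r(U)\le\tilde r(U,W)$. A doubled sweep costs two ordinary sweeps plus $O(kn)$ operations. For linear systems, this device goes back to Golub and Varga [7].

Since $y^\star+\sigma\le2\sigma$, the weighted norm of the doubled instance satisfies, for every $P\in\mathcal M$,

$$\|(U,W)-(P,P)\|^2\le6\|U-P\|_{D_\sigma}^2+4\|U-W\|_{D_\sigma}^2\le6\lambda\|U-P\|^2+8\|U-W\|_B^2.\tag{3}$$

## 4 Convergence Analysis

Momentum acts over many sweeps, so we measure speed along a whole run. For $0<\epsilon\le\delta/4$, the method has *rate $\rho$ on $\mathcal N_\epsilon$* if

$$\sum_{t\ge0}r(V^t)\le r(V^0)/\rho\qquad\text{for all }V^0\in\mathcal N_\epsilon.$$

Let $\rho^\star(\beta)$ be the supremum of such rates over all $\epsilon$, or zero if there is none.

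**Observation 4.1.** *A contraction by $1-\rho$ in each sweep implies rate $\rho$. In turn, rate $\rho$ implies $r(V^t)\le3e^{-\rho t}r(V^0)$.*

*Proof.* The first claim is a geometric series. For the second, $r(V^t)$ is nonincreasing by Lemma 4.1 below. Hence the tails $R_t=\sum_{s\ge t}r(V^s)$ satisfy $R_{t+1}\le(1-\rho)R_t$. With $m=\lfloor1/\rho\rfloor$, we get $r(V^{t+m})\le R_t/(m+1)\le e^{-\rho t}r(V^0)$. Finally, $e^{\rho m}<3$. ∎

The remaining proofs are in Section 6. Our first lemma writes a sweep exactly as a midpoint rule. The linear analogue is the discrete-gradient form of SOR [11], and the descent identity appears in the proof of [9, Lemma 4.1]. Throughout, $M=(V+\hat V)/2$ and $\Delta=\hat V-V$.

**Lemma 4.1.** *Let $0<\eta\le1/2$ and $r(V)\le\delta\eta^2$. The sweep is well defined, and*

$$2M(S^\star+D_\xi)+\Delta(D_\tau+K)=0\tag{4}$$

*for vectors with $|\xi_i|\le2\eta y_i^\star$, $|\tau_i-\theta y_i^\star|\le2\eta y_i^\star$ and $\tau_i\ge\theta y_i^\star/2$. Moreover,*

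$$r(V)-r(\hat V)=\|\Delta\|_{D_\tau}^2\ge\tfrac\theta2\|\Delta\|^2.\tag{5}$$

*If $C$ is two-block, then also $\|\Delta\|^2\le32\,r(V)$.*

The sweep order enters (4) through $K$. For $\gamma>0$, let $\chi(\gamma)$ be the least $\chi\ge\sqrt b$ for which some real matrix $F$ satisfies

$$F-F^\top=K,\qquad FD^{-1}F^\top\preceq\chi^2H,\qquad\text{where }H=S^\star+\gamma D.\tag{6}$$

Since $H/\gamma$ decreases in $\gamma$, the product $\chi(\gamma)\sqrt\gamma$ is nondecreasing. Taking $F=K/2$ bounds this product by $\max\{\sqrt{b\gamma},\|D^{-1/2}KD^{-1/2}\|_{\rm op}\}$. The next lemma gives a condition under which it is much smaller.

**Lemma 4.2.** *Let $C_\phi=e^{\imath\phi}L+e^{-\imath\phi}L^\top$. If $\omega\ge1$ and $\omega D+C_\phi\succeq0$ for all real $\phi$, then*

$$b\le1+\omega,\qquad\chi(\gamma)^2\le2\omega+\omega(\omega-1)/\gamma.$$

*Consistently ordered matrices admit $\omega=1$, so they have $b\le2$ and $\chi\le\sqrt2$.*

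Next we track the iterates relative to a point $P\in\mathcal M$. With $\chi=\chi(\gamma)$ and $F$ as in (6), define

$$\psi_P(V)=\tfrac\theta2\|V-P\|^2+\langle(V-P)F,V-P\rangle.$$

By (6), $|\langle EF,E'\rangle|\le\chi\|E\|_H\|E'\|$ for all $E,E'$. Hence

$$\big|\psi_P(V)-\tfrac\theta2\|V-P\|^2\big|\le\chi\gamma^{-1/2}\|V-P\|_H^2.\tag{7}$$

**Lemma 4.3.** *Let $0<2\eta\le\gamma\le1$ and $r(V)\le\delta\eta^2$. Put $E=M-P$ and $\bar r=(r(V)+r(\hat V))/2$. Then*

$$\Big|\psi_P(\hat V)-\psi_P(V)+\bar r-r(P)+\|E\|_{S^\star}^2\Big|\le\frac{2\eta}\gamma\|E\|_H^2+3\chi\|\Delta\|\|E\|_H+\frac{\chi^2}2\|\Delta\|^2.\tag{8}$$

The last lemma compares a block of sweeps with one proximal step, a comparison familiar from weakly convex optimization [4]. It needs no growth assumption. Define

$$\Gamma_\gamma(V)=\max_{P\in\mathcal M}\big\{r(V)-r(P)-\gamma\|P-V\|^2\big\}\ge0.$$

**Lemma 4.4.** *Let $0<\gamma\le1$ and $r(V^0)\le\delta\gamma^2/1024$. For every integer $T\ge32(\theta+\chi(\gamma)\sqrt\gamma)/\gamma$,*

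$$r(V^0)-r(V^T)\ge\frac\theta{2\gamma T}\,\Gamma_\gamma(V^0).$$

These lemmas give the main result.

**Theorem 4.1 (Accelerated local linear convergence).** *Let $\beta\in[0,1)$.*

*(a) Suppose that $\mu$-growth holds on $\mathcal N_{\epsilon_0}$, with $0<\mu\le1$. Let $\epsilon=\min\{\epsilon_0,\delta\mu^2/4096\}$. On $\mathcal N_\epsilon$, Mixing Method++ has rate*

$$\rho=10^{-4}\,\frac{\theta\mu}{(\theta+\chi(\mu)\sqrt\mu)^2}.$$

*(b) Suppose that $\mu^\star>0$ and $\kappa:=\chi(\mu^\star)\sqrt{\mu^\star}/\theta\le1/20$. Then*

$$\frac{1-9\kappa}{1+17\kappa}\cdot\frac{4\mu^\star}\theta\ \le\ \rho^\star(\beta)\ \le\ \frac{1+9\kappa}{1-17\kappa}\cdot\frac{4\mu^\star}\theta.\tag{9}$$

*(c) On every instance, $\rho^\star(\beta)\le32\mu^\star/\theta$. In particular, $\rho^\star(\beta)>0$ if and only if $\mu^\star>0$. If $C$ is two-block, then also $\rho^\star(\beta)\le46\sqrt{\mu^\star}$.*

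By (3), $\mu$-growth with $\mu\le1$ passes to the doubled instance with constant $\mu/(8\lambda)$. Part (a) and Lemma 4.2 therefore give the following.

**Corollary 4.2 (Square-root rate).** *Under the hypothesis of (a), let $\tilde\mu=\mu/(8\lambda)$ and $\frac12\sqrt{\tilde\mu}\le\theta\le\sqrt{\tilde\mu}$. On the doubled instance, Mixing Method++ has rate $10^{-5}\sqrt{\tilde\mu}$ on the set $\tilde r\le\min\{\epsilon_0,\delta\tilde\mu^2/4096\}$. If $C$ is consistently ordered, the same holds without doubling, with $\tilde\mu=\mu$.*

By part (c), whenever the Mixing Method has rate $\rho_0$, the doubled method with suitable momentum has rate $\Omega(\sqrt{\rho_0/\lambda})$. Part (c) also shows that the square root is optimal on every two-block instance.

## 5 Two Families of MaxCut Instances

### 5.1 Gaussian Weights

The unmodified algorithm does not need bipartite structure to benefit from momentum.

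**Theorem 5.1.** *Let the entries $c_{ij}$, $i<j$, be independent $N(0,1/n)$ variables, and let $k(k+1)/2>n$. For every fixed $\beta\in[0,1)$, as $n\to\infty$,*

$$\frac{\rho^\star(\beta)}{\rho^\star(0)}\longrightarrow\frac{1+\beta}{1-\beta}\qquad\text{in probability}.$$

### 5.2 A Weighted Triangle

Take $c_{12}=1-\nu$ and $c_{13}=c_{23}=2$, where $0\le\nu\le1/2$. Then $y^\star=(1+\nu,1+\nu,4)$ and

$$r(V)=|v_1+v_2+2v_3|^2+\nu|v_1-v_2|^2.$$

Let $V_\phi$ have columns $(\cos\phi,\sin\phi)$, $(\cos\phi,-\sin\phi)$ and $(-1,0)$, padded with zeros.

**Proposition 5.2.** *Start at $V_\phi$ with $\phi>0$, and choose any momentum in $[0,1)$ at each sweep. If $1\le t\le1/(200(\phi^2+4\nu))$, then*

$$r(V^t)\ge\phi^4/16+\nu\phi^2\ge r(V^0)/16.$$

For $\nu=0$, letting $\phi\to0$ rules out a uniform contraction on any $\mathcal N_\epsilon$, for every $\beta$ including $\beta=0$. The normalizations do not degenerate, since $|g_i|\ge1/2$ by (10) below. So [9, Theorem 4.1] needs an extra hypothesis. The gap is in the proof of its Lemma 4.2, which treats a product of positive semidefinite matrices as positive semidefinite. Taking $\phi^2=1/(200t)$ shows that every schedule has worst-case residual $\Omega(t^{-2})$.

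For $\nu>0$, comparison with $(-v_3,-v_3,v_3)$ gives $\operatorname{dist}(V)^2\le r(V)/\nu$. Yet the proposition gives $\rho^\star(\beta)=O(\nu)$ uniformly in $\beta$. Hence $\chi$ cannot be removed from Theorem 4.1(a). After doubling, the rate becomes $\Omega(\sqrt\nu)$.

## 6 Local Linear Convergence

### Matrix Representation and Proof of Lemma 4.1

Let $Z$ be the iterate just before column $i$ is updated, and assume inductively that $r(Z)\le r(V)$. Put $z_i=ZS^\star e_i=g_i+y_i^\star v_i$. Cauchy–Schwarz for $S^\star$ gives

$$|g_i+y_i^\star v_i|=|z_i|\le\sqrt{y_i^\star r(Z)}\le\eta y_i^\star.\tag{10}$$

So $y_i:=|g_i|$ is within $\eta y_i^\star$ of $y_i^\star$. The angle between $u_i$ and $v_i$ is acute, with sine at most $|z_i|/y_i^\star$. Therefore

$$|u_i-v_i|^2\le2|z_i|^2/(y_i^\star)^2\le2\eta^2.$$

The second normalizer $w_i=|(1+\beta)u_i-\beta v_i|$ satisfies $w_i^2=1+\beta(1+\beta)|u_i-v_i|^2$. Hence $s_i:=(w_i-1)/(1+\beta)$ lies in $[0,\eta^2]$.

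The update reads $y_i(w_i\hat v_i+\beta v_i)+(1+\beta)g_i=0$. In terms of the columns $m_i,d_i$ of $M,\Delta$, this is

$$y_i(1+s_i)m_i+\tfrac12y_i(\theta+s_i)d_i+g_i=0.$$

Set $\xi_i=y_i(1+s_i)-y_i^\star$ and $\tau_i=y_i(\theta+s_i)$. The stated bounds follow from $\eta+\eta^2+\eta^3\le2\eta$.

Since $m_i\perp d_i$, the update changes $f$ by $2\langle g_i,d_i\rangle=-\tau_i|d_i|^2$. This closes the induction and proves (5). Since $g_i$ is column $i$ of $MC+\frac12\Delta K$, we also obtain (4).

For the last claim, $\hat v_i$ is the projection of $v_i+(1+\beta)(u_i-v_i)$ onto the unit ball. Thus $|d_i|\le2|u_i-v_i|$, and $y_i^\star|d_i|^2\le8|z_i|^2/y_i^\star$.

If $C$ is two-block, the $z_i$ of one block are columns of $ZS^\star$, where $Z$ is the iterate at the start of that block. Each block therefore contributes at most $8\|ZS^\star\|_{D^{-1}}^2\le8b\,r(V)$ to $\|\Delta\|^2$. Lemma 4.2 gives $b\le2$. ∎

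### Proof of Lemma 4.2

Taking $\phi=\pi$ gives $C\preceq\omega D$, so $b\le1+\omega$.

Ando's theorem [1] states that if $I+e^{\imath\phi}A+e^{-\imath\phi}A^*\succeq0$ for all $\phi$, then $\left(\begin{smallmatrix}Y&A^*\\A&I-Y\end{smallmatrix}\right)\succeq0$ for some Hermitian $Y$. Apply it to $A=D^{-1/2}LD^{-1/2}/\omega$, take real parts and rescale. We obtain a real symmetric $Y$ with

$$\begin{pmatrix}Y&L^\top\\L&\omega D-Y\end{pmatrix}\succeq0.$$

Put $F=-(Y+L)$, so that $F-F^\top=K$. Cauchy–Schwarz for the row vectors $(x,x)$ and $(z,0)$, together with $Y\preceq\omega D$, gives

$$(xFz^\top)^2\le\omega\,\|x\|_{\omega D+C}^2\,\|z\|^2.$$

Choosing $z=xFD^{-1}$ yields $FD^{-1}F^\top\preceq\omega(S^\star+(\omega-1)D)$. This implies the bound on $\chi$.

If $C$ is consistently ordered, conjugating $S^\star$ by $\operatorname{diag}(e^{\imath\phi\ell_i})$ gives $D+C_\phi\succeq0$. ∎

### Proof of Lemma 4.3

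Expanding squares, and using $|m_i|^2=1-|d_i|^2/4$ and $K=F-F^\top$, we have

$$\begin{aligned}
2\langle MS^\star,E\rangle&=\bar r-r(P)+\|E\|_{S^\star}^2-\tfrac14\|\Delta\|_{S^\star}^2,\\
2\langle MD_\xi,E\rangle&=\|E\|_{D_\xi}^2-\tfrac14\|\Delta\|_{D_\xi}^2,\\
\langle\Delta(\theta D+K),E\rangle&=\psi_P(\hat V)-\psi_P(V)-2\langle\Delta,EF\rangle.
\end{aligned}$$

Pair (4) with $E$. The expression inside the absolute value in (8) then equals

$$\tfrac14\|\Delta\|_{S^\star+D_\xi}^2-\|E\|_{D_\xi}^2-\langle\Delta(D_\tau-\theta D),E\rangle+2\langle\Delta,EF\rangle.$$

In absolute value, these four terms are at most

$$\tfrac12\chi^2\|\Delta\|^2,\qquad(2\eta/\gamma)\|E\|_H^2,\qquad\|\Delta\|\|E\|_H,\qquad2\chi\|\Delta\|\|E\|_H,$$

respectively. Here we used $1\le b\le\chi^2$ and $2\eta\le\sqrt\gamma\le1$. ∎

### Proof of Lemma 4.4

Put $\eta=\gamma/32$ and $\Gamma=\Gamma_\gamma(V^0)$. By (5), we may assume $\Gamma>0$. Let $P$ minimize $h(V)=\|V\|_{S^\star}^2+\gamma\|V-V^0\|^2$ over $\mathcal M$, so that $h(V^0)-h(P)=\Gamma$.

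The Lagrange condition is $PS^\star+\gamma(P-V^0)D=PD_\zeta$ for some vector $\zeta$. Since $h(P)\le\delta\eta^2$, the estimate in (10) gives

$$\zeta_i=\langle PS^\star e_i,p_i\rangle+\tfrac\gamma2y_i^\star|p_i-v_i^0|^2\le2\eta y_i^\star.$$

For unit vectors, $2\langle p_i,v_i-p_i\rangle=-|v_i-p_i|^2$. Expanding $h$ about $P$ therefore shows that, for all $V\in\mathcal M$,

$$h(V)-h(P)=\|V-P\|_H^2-\|V-P\|_{D_\zeta}^2\ge\tfrac12\|V-P\|_H^2.\tag{11}$$

Let $\Delta^t=V^{t+1}-V^t$ and $Q=\sum_{t<T}\|\Delta^t\|^2$. By (5), it suffices to prove $Q>\Gamma/(\gamma T)$. Suppose otherwise. Then

$$\sum_{t<T}\|\Delta^t\|\le\sqrt{TQ}\le\sqrt{\Gamma/\gamma}.$$

For $t\le T$ this gives $h(V^t)-h(P)\le2\Gamma$, so $\|V^t-P\|_H^2\le4\Gamma$ by (11). The midpoints satisfy the same bound by convexity.

Also, $r(V^0)-r(V^t)\le(\theta+2\eta)Q\le\Gamma/32$. Hence $r(V^t)-r(P)\ge31\Gamma/32$.

Now sum (8) over $t<T$ and drop the nonnegative terms $\|E\|_{S^\star}^2$:

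$$\tfrac{31}{32}T\Gamma\le\psi_P(V^0)-\psi_P(V^T)+\tfrac14T\Gamma+\frac{6\chi\Gamma}{\sqrt\gamma}+\frac{\chi^2\Gamma}{2\gamma T}.$$

By (7), $\psi_P(V^0)-\psi_P(V^T)\le2\theta\Gamma/\gamma+8\chi\Gamma/\sqrt\gamma$. The last term of the display is at most $\chi\Gamma/\sqrt\gamma$. So the right side is at most

$$\tfrac14T\Gamma+15\Gamma(\theta+\chi\sqrt\gamma)/\gamma\le\tfrac{23}{32}T\Gamma,$$

a contradiction. ∎

### Proof of Theorem 4.1

*(a)* Take $\gamma=\mu/2$. Growth gives $\Gamma_\gamma(V)\ge r(V)/2$ on $\mathcal N_\epsilon$. Since $\chi(\gamma)\sqrt\gamma\le\chi(\mu)\sqrt\mu$, Lemma 4.4 applies with

$$T=\big\lceil64(\theta+\chi(\mu)\sqrt\mu)/\mu\big\rceil\le65(\theta+\chi(\mu)\sqrt\mu)/\mu.$$

Every $T$ sweeps multiply the residual by at most $1-\theta/(2\mu T)$. Thus $\sum_tr(V^t)\le2\mu T^2r(V^0)/\theta$. The claim follows because $2\cdot65^2<10^4$.

*(b)* Fix $0<\mu<\mu^\star$, and take $\gamma=\mu$ and $\eta=\kappa\mu$. Work on a set $\mathcal N_\epsilon$ with $\mu$-growth and $\epsilon\le\delta\eta^2$. With $\chi=\chi(\mu)$, we have $\chi\sqrt\mu\le\kappa\theta$. In particular, $a:=4\mu/\theta\le4\kappa^2$. Define

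$$\Psi(V)=\frac a2\min_{P\in\mathcal N_0}\psi_P(V).$$

For optimal $P$, we have $\|V-P\|_H^2=r(V)+\mu\|V-P\|^2$. So (7) gives

$$\big|\tfrac a2\psi_P(V)-\mu\|V-P\|^2\big|\le2\kappa\big(r(V)+\mu\|V-P\|^2\big).$$

Together with growth, this implies

$$(1-2\kappa)\mu\operatorname{dist}(V)^2-2\kappa r(V)\le\Psi(V)\le(1+4\kappa)r(V).\tag{12}$$

Likewise, a minimizing $P$ satisfies $(1-2\kappa)\mu\|V-P\|^2\le(1+6\kappa)r(V)$, so $\|V-P\|_H^2\le3r(V)$.

Write $r=r(V)$ and $\hat r=r(\hat V)$. Let $P$ be a minimizer for either $V$ or $\hat V$. In both cases,

$$\|E\|_H^2\le6r+\chi^2\|\Delta\|^2,\qquad\|E\|_{S^\star}^2=\bar r-\tfrac14\|\Delta\|_{S^\star}^2.$$

Insert these in (8), and use $3\chi\|\Delta\|\|E\|_H\le\kappa\|E\|_H^2+9\chi^2\|\Delta\|^2/(4\kappa)$. We obtain

$$|\psi_P(\hat V)-\psi_P(V)+2\bar r|\le18\kappa r+3\chi^2\|\Delta\|^2/\kappa.$$

The difference $\Psi(\hat V)-\Psi(V)$ lies between the values of $\frac a2(\psi_P(\hat V)-\psi_P(V))$ for the two choices of $P$. By (5), $\|\Delta\|^2\le2(r-\hat r)/\theta$. Also, $a(r-\bar r)\le\kappa(r-\hat r)$. Therefore

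$$|\Psi(\hat V)-\Psi(V)+ar|\le9\kappa ar+13\kappa(r-\hat r).\tag{13}$$

Let $R=\sum_tr(V^t)$. Summing the upper bound in (13) and using (12) gives

$$a(1-9\kappa)R\le(1+17\kappa)r(V^0).$$

In particular, $\Psi(V^t)\to0$. Summing the lower bound then gives

$$a(1+9\kappa)R\ge(1-2\kappa)\mu\operatorname{dist}(V^0)^2-15\kappa r(V^0).$$

In the last inequality, choose starting points with $r(V^0)\to0$ and $r(V^0)/\operatorname{dist}(V^0)^2\to\mu^\star$. Letting $\mu\uparrow\mu^\star$ in both inequalities proves (9).

*(c)* Suppose the method has rate $\rho$, and let $T=\lfloor4/\rho\rfloor$. By monotonicity, $r(V^T)\le r(V^0)/4$. By (5), $\|V^T-V^0\|\le\sqrt{2Tr(V^0)/\theta}$.

These displacement bounds halve from one block of $T$ sweeps to the next. So $V^{jT}$ converges to an optimum, and

$$\operatorname{dist}(V^0)^2\le8Tr(V^0)/\theta\le32r(V^0)/(\theta\rho).$$

In the two-block case, use $\|V^T-V^0\|\le T\sqrt{32r(V^0)}$ instead. This gives $\operatorname{dist}(V^0)\le46\sqrt{r(V^0)}/\rho$. ∎

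### Proof of Theorem 5.1

We use the semicircle law, the limit $\|C\|_{\rm op}\to2$, and the theorem of Montanari and Sen [12] that $f^\star/n\to-2$ in probability. Fix $0<\varepsilon<1$. The estimates below hold with probability tending to one.

*Step 1: the dual solution.* An optimal $P$ satisfies $PC=-PD$, so $\sum_i(y_i^\star)^2\le n\|C\|_{\rm op}^2$. Hence, for some deterministic $a_n\to0$,

$$\sum_i(y_i^\star-2)^2\le n\|C\|_{\rm op}^2+4f^\star+4n\le a_nn.\tag{14}$$

The set $\mathcal I=\{i:|y_i^\star-2|\le\varepsilon\}$ therefore omits only $o(n)$ indices.

By a Chernoff bound, every column of $C$ has at least $n/2$ entries of modulus at least $1/(2\sqrt n)$. So the restriction $x$ of column $i$ to $\mathcal I$ has $|x|^2\ge1/16$. Cauchy–Schwarz gives

$$|x|^4=(x^\top S^\star e_i)^2\le y_i^\star\,x^\top S^\star x\le6y_i^\star|x|^2.$$

Thus $\delta\ge1/96$.

*Step 2: the growth constant.* Almost surely $\mu^\star>0$ and the solution $X^\star$ is unique. Its rank is then less than $k$ and at most $\sqrt{2n}$.

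The eigenvectors of $C$ with eigenvalue at most $-2+\varepsilon$ span a space of dimension $\Omega(n)$. This space contains a nonzero $x$ supported on $\mathcal I$ with $X^\star Dx=0$, since these are $o(n)$ linear conditions.

Take an optimal $P$ whose last row is zero, and let $V(s)$ have columns $\sqrt{1-s^2x_i^2}\,p_i+sx_ie_k$. Then $r(V(s))=s^2x^\top S^\star x+O(s^4)$. The rows of every optimum lie in the range of $X^\star$, so $\operatorname{dist}(V(s))^2\ge s^2x^\top Dx$. Letting $s\to0$ gives $\mu^\star\le2\varepsilon/(2-\varepsilon)$.

*Step 3: the order constant.* The numerical range of a triangular Gaussian matrix is asymptotically a disk [3]. We need a weighted version in which $D$ depends on $C$.

Let $\mathcal Y$ be the set of vectors $y\in(2+\varepsilon\mathbb Z)^n$ with $\sum_i(y_i-2)^2\le a_nn$. These correspond to integer vectors of $\ell_1$-norm $o(n)$, so $|\mathcal Y|=e^{o(n)}$. By (14), rounding $y^\star$ toward $2$ gives a member of $\mathcal Y$ within $\varepsilon$ of $y^\star$ in each coordinate.

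For fixed $y\in\mathcal Y$, put $A_\phi=\sqrt n\,I-D_y-C_\phi$ and $h_\phi=\|A_\phi\|_{\rm op}$. For large $n$, every diagonal entry of $A_\phi$ is at least $3$.

Expand $\mathbb E\operatorname{tr}A_\phi^{2m}$ over closed walks. At $\phi=0$ every term is nonnegative, and changing $\phi$ multiplies each term by a number of modulus one. Hence

$$\mathbb Eh_\phi^{2m}\le\mathbb E\operatorname{tr}A_0^{2m}\le n\,\mathbb Eh_0^{2m}.$$

Each $h_\phi$ is a $\sqrt{2/n}$-Lipschitz function of independent standard Gaussians, and $\mathbb Eh_0=O(\sqrt n)$. With $m=\lceil n^{3/4}\rceil$, Gaussian concentration gives, uniformly in $y$ and $\phi$,

$$\mathbb Eh_\phi\le n^{1/(2m)}\big(\mathbb Eh_0+O(\sqrt{m/n})\big)=\mathbb Eh_0+o(1).$$

It also gives $\Pr(|h_\phi-\mathbb Eh_\phi|>\varepsilon)\le2e^{-n\varepsilon^2/4}$. Take a union bound over $\mathcal Y$ and the angles $2\pi j/n$. Since $\|C_\phi-C_{\phi'}\|_{\rm op}=O(\sqrt n\,|\phi-\phi'|)$, we get $h_\phi\le h_0+3\varepsilon$ for all $\phi$ and all $y\in\mathcal Y$.

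When $\|C\|_{\rm op}\le3$, we have $A_0\succeq0$. It follows that

$$\lambda_{\min}(D_y+C_\phi)\ge\sqrt n-h_\phi\ge\lambda_{\min}(D_y+C)-3\varepsilon.$$

Applying this to the rounding of $y^\star$ gives $D+C_\phi\succeq-5\varepsilon I$. By Step 1, Lemma 4.2 applies with $\omega=1+480\varepsilon$.

Together with Step 2, this gives $\chi(\mu^\star)^2\mu^\star=O(\varepsilon)$. Since $\varepsilon$ is arbitrary, $\kappa\to0$ in probability for every fixed momentum. Apply (9) at $\beta$ and at $0$. ∎

### Proof of Proposition 5.2

Put $r_0=r(V_\phi)\le\phi^2(\phi^2+4\nu)$. The hypothesis gives $\phi<1/14$ and $r_0\le\delta/4$, so Lemma 4.1 applies with $\eta=1/2$.

The proof rests on the fact that $J(V)=VKV^\top$ changes slowly. Write $x\wedge x'=xx'^\top-x'x^\top$, which has operator norm at most $|x||x'|$. Multiply (4) on the right by $M^\top$ and subtract the transpose:

$$J(\hat V)-J(V)=-\sum_i\tau_i\,d_i\wedge m_i.$$

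In each sweep, $\sum_i\tau_i\le2\sum_iy_i^\star\le14$. By Cauchy–Schwarz and (5),

$$\|J(V^t)-J(V^0)\|_{\rm op}\le\sqrt{14tr_0}.$$

With $z=v_1+v_2+2v_3$, we have $J(V)=(1-\nu)v_1\wedge v_2+2z\wedge v_3$. Its norm is $(1-\nu)\sin2\phi$ at $V^0$, and at most $(1-\nu)|v_1^t-v_2^t|+2\sqrt{r_0}$ at $V^t$. Hence

$$|v_1^t-v_2^t|\ge\sin2\phi-12\sqrt{tr_0}\ge1.9\phi-12\phi/\sqrt{200}\ge\phi.$$

Finally, every $V\in\mathcal M$ satisfies

$$|v_1-v_2|^2=4-|z-2v_3|^2\le4|z|.\tag{15}$$

Thus $r(V^t)\ge\phi^4/16+\nu\phi^2\ge r_0/16$. ∎

## 7 Convergence without Quadratic Growth

The function $f$ is analytic on a compact analytic manifold. By the Łojasiewicz inequality [10], every instance has an exponent $p>2$ and constants $c,\epsilon_0>0$ such that the Riemannian gradient satisfies

$$\|\operatorname{grad}f(V)\|_{\rm Frob}\ge c\,r(V)^{1-1/p}\qquad\text{on }\mathcal N_{\epsilon_0}.\tag{16}$$

The usual descent analysis turns (16) into the bound $O(t^{-p/(p-2)})$. Momentum improves this exponent for every $p$.

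We use a staircase version of the warm-up tested in [9, Section 5.5]. Given $N\ge2$, run $N$ sweeps with $\theta=2^{-j}$ for each $j=0,1,\dots,\lceil\log_2N\rceil$ in turn. This takes $O(N\log N)$ sweeps, and the schedule is the same for all instances. Geometric grids play a similar role in restarted convex methods [16].

**Theorem 7.1.** *Let $C$ be any instance, and let $p$ satisfy (16). Run the staircase on the doubled instance. There are constants $\epsilon_1,A>0$, independent of $N$, such that every start with $\tilde r\le\epsilon_1$ ends with*

$$\tilde r\le AN^{-q},\qquad q=\begin{cases}2p/(p-2),&2<p\le4,\\[2pt]4p/(3p-8),&p\ge4.\end{cases}$$

*In particular, $q>4/3$ on every instance. If $\mu$-growth holds and the start lies in the set of Corollary 4.2, the same schedule multiplies $\tilde r$ by at most $3\exp(-10^{-5}N\sqrt{\tilde\mu})$.*

*Proof.* We begin with the last claim. If $N\ge\tilde\mu^{-1/2}$, some stage has $\theta$ in the range of Corollary 4.2, and no stage increases the residual. For smaller $N$, monotonicity suffices.

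Now put $\alpha=1-2/p$. We first show that, for some $c_1>0$ and all $\gamma>0$,

$$\Gamma_\gamma(V)\ge c_1\min\{r(V),\ r(V)^{1+\alpha}/\gamma\}\qquad\text{on }\mathcal N_{\epsilon_0}.\tag{17}$$

Follow the negative gradient curve from a non-optimal $V$, at unit speed in $\|\cdot\|$. Until the residual is halved, (16) shows that it falls at speed at least $g=c_2r(V)^{1-1/p}$, for a constant $c_2>0$. So any decrease $s\le r(V)/2$ is achieved within distance $s/g$, and $\Gamma_\gamma(V)\ge s-\gamma s^2/g^2$. Taking $s=\min\{r(V)/2,\ g^2/(2\gamma)\}$ proves (17).

Next we transfer (17) to the doubled instance. By symmetry, assume $r(U)\le r(W)$. For $\gamma\le1/16$, comparison with points $(P,P)$ and (3) give

$$\tilde\Gamma_\gamma(U,W)\ge\tfrac12\big(\tilde r-2r(U)\big)+2\Gamma_{3\lambda\gamma}(U).$$

Both terms are nonnegative. If $r(U)\le\tilde r/4$, the first is at least $\tilde r/4$. Otherwise, apply (17) to the second. Thus (17) holds on the doubled instance for $\gamma\le1/16$, with a smaller $c_1$.

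Set

$$m=\max\{4,2/\alpha\},\qquad\epsilon_1=\min\{\epsilon_0,2^{-18}\delta\},\qquad x_j=\epsilon_12^{-m(j-2)}.$$

Suppose that stage $j\ge2$ starts with $\tilde r\le x_j$. Take $\gamma=4^{-j}$ and $T=80\cdot2^j$. We have $x_j\le\delta\gamma^2/1024$ and $\chi\le\sqrt2$, so Lemma 4.4 applies. While $\tilde r\ge x_{j+1}$, each block of $T$ sweeps lowers it by at least

$$\frac{c_1}{160}\min\{x_{j+1},\ 4^jx_{j+1}^{1+\alpha}\}\ge c_3\,x_j\,2^{(2-m\alpha)j}.$$

Here $c_3>0$ is independent of $j$, because $m\alpha\ge2$. Hence $A_12^{(m\alpha-1)j}$ sweeps suffice to reach $\tilde r\le x_{j+1}$, for a constant $A_1\ge1$.

Let $j_*$ be the largest integer with $A_12^{(m\alpha-1)j_*}\le N$. Then $j_*\le\log_2N$. If $j_*\ge2$, induction and monotonicity bound the final residual by

$$x_{j_*+1}=O\big(N^{-m/(m\alpha-1)}\big)=O(N^{-q}).$$

If $j_*<2$, then $N$ is bounded, and it suffices to enlarge $A$. ∎

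**Sharpness on the Triangle.** Take $\nu=0$, so that $r=|z|^2$ with $z=v_1+v_2+2v_3$. Suppose $0<|z|\le1$, and let $s$ be the largest sine of an angle between $z$ and a column. Then $\|\operatorname{grad}f\|_{\rm Frob}\ge2s|z|$.

Each $\langle v_i,z/|z|\rangle$ is within $s^2$ of $\pm1$. So $|z|$ is within $4s^2$ of an even integer, which forces $|z|\le4s^2$. Therefore $\|\operatorname{grad}f\|_{\rm Frob}\ge r^{3/4}$. Theorem 7.1 applies with $p=4$ and gives residual $\tilde O(t^{-4})$ after $t$ sweeps.

No schedule on the doubled triangle has a better worst-case exponent. Start at $(V_\phi,V_\phi)$ with $\phi=1/(32t)$. By Lemma 4.1, each column moves at most $8\phi^2$ per sweep. After $t$ sweeps, the first two columns are still at least $\phi$ apart. Inequality (15) then gives $\tilde r\ge\phi^4/16=\Omega(t^{-4})$.

## 8 Conclusion and Future Directions

Mixing Method++ has a local linear rate exactly when quadratic growth holds. Momentum multiplies that rate by $(1+\beta)/(1-\beta)$ on large Gaussian instances, and doubling gives a square-root rate on every instance with growth. Acceleration persists at degenerate optima, with the optimal exponent on the triangle.

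All of these guarantees are local, and we do not bound the time needed to enter the neighborhoods. We also leave open whether the exponent $2p/(p-2)$ can be attained for $p>4$, and whether Theorem 5.1 has an analogue for sparse random graphs.

## References

[1] T. Ando. Structure of operators with numerical radius one. *Acta Sci. Math. (Szeged)* 34, 1973.

[2] S. Burer and R. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.* 95, 2003.

[3] B. Collins, P. Gawron, A. Litvak and K. Życzkowski. Numerical range for random matrices. *J. Math. Anal. Appl.* 418, 2014.

[4] D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.* 29, 2019.

[5] L. Ding. Growth and error bounds for overparameterized Burer–Monteiro formulations of semidefinite programs. arXiv:2612.00572, 2026.

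[6] M. Erdogdu, A. Ozdaglar, P. Parrilo and N. Vanli. Convergence rate of block-coordinate maximization Burer–Monteiro method for solving large SDPs. arXiv:1807.04428, 2018.

[7] G. Golub and R. Varga. Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. *Numer. Math.* 3, 1961.

[8] S. Kassing and S. Weissmann. Polyak's heavy ball method achieves accelerated local rate of convergence under Polyak–Łojasiewicz inequality. arXiv:2410.16849, 2024.

[9] J. L. Kim, J. A. Lara Benitez, M. T. Toghani, C. Wolfe, Z. Zhang and A. Kyrillidis. Momentum-inspired low-rank coordinate descent for diagonally constrained SDPs. arXiv:2106.08775, 2021.

[10] S. Łojasiewicz. *Ensembles semi-analytiques.* IHÉS, 1965.

[11] Y. Miyatake, T. Sogabe and S.-L. Zhang. On the equivalence between SOR-type methods for linear systems and the discrete gradient methods for gradient systems. *J. Comput. Appl. Math.* 342, 2018.

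[12] A. Montanari and S. Sen. Semidefinite programs on sparse random graphs and their application to community detection. *STOC*, 2016.

[13] I. Oseledets, M. Rakhuba and A. Uschmajew. Local convergence of alternating low-rank optimization methods with overrelaxation. arXiv:2111.14758, 2021.

[14] P. Oswald and W. Zhou. Random reordering in SOR-type methods. arXiv:1510.04727, 2015.

[15] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.* 23, 1998.

[16] V. Roulet and A. d'Aspremont. Sharpness, restart, and acceleration. *SIAM J. Optim.* 30, 2020.

[17] A. Thibault, L. Chizat, C. Dossal and N. Papadakis. Overrelaxed Sinkhorn–Knopp algorithm for regularized optimal transport. arXiv:1711.01851, 2017.

[18] P.-W. Wang, W.-C. Chang and J. Z. Kolter. The Mixing method: low-rank coordinate descent for semidefinite programming with diagonal constraints. arXiv:1706.00476, 2017.

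[19] D. Young. Iterative methods for solving partial difference equations of elliptic type. *Trans. Amer. Math. Soc.* 76, 1954.
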